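# Learning Bisimulation Without Learning the Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A behavioural metric for representation learning should separate states that behave differently and collapse states that behave alike. The bisimulation metric does both, but its sample-based surrogates, MICo and the kernel similarity metric, each give up one of the two. We show that both properties can be obtained from polynomially fewer samples than are needed to learn the transition model. For a Markov decision process with $n$ states, $A$ actions and at most $k$ bisimulation classes, we learn an embedding into $\mathbb R^{O(\log n)}$ whose distances dominate the bisimulation metric and are at most $\varepsilon$ on bisimilar states. Up to a factor $k^{o(1)}$, logarithms, and a polynomial in the horizon and $1/\varepsilon$, the algorithm uses $A(n\sqrt k+n^{2/3}k)$ samples, and we prove that this rate is optimal. No separation between classes is assumed. In particular, testing bisimilarity takes $n^{5/3+o(1)}$ samples per action. We also determine the cost of tolerating approximate bisimilarity, and show that two-sided approximation of the bisimulation metric needs nearly $n^2$ samples even when the allowed distortion is superpolynomial.

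## 1 Introduction

A reinforcement learning agent generalises through its embedding $\phi$ of the state space: states with nearby embeddings receive similar predictions. This places two demands on $\phi$. States that behave differently should be far apart, or the agent over-generalises. States that behave alike should be close, or it has to learn the same thing many times.

The bisimulation metric $d$ (Desharnais et al., 1999; Ferns et al., 2004) meets both demands. It bounds differences in value, and it vanishes exactly on bisimilar states. It has therefore become a standard training target for representations (Castro, 2020; Zhang et al., 2021). However, it is defined through Kantorovich distances between next-state distributions, which are hard to estimate from samples. Its known worst-case guarantees call for at least as much data as learning the transition model, which takes on the order of $n^2$ samples per action for $n$ states.

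Castro et al. (2021) avoided the Kantorovich distance by coupling next states independently. Their MICo distance dominates the on-policy bisimulation metric, but it can be large even between a state and itself. Castro et al. (2023) then introduced the kernel similarity metric (KSMe), which vanishes on bisimilar states and embeds in a Euclidean space of logarithmic dimension. But KSMe can be smaller than the difference in values. Two questions remain:

1. Can a Euclidean representation that meets both demands be learnt from fewer samples than the model requires?
2. If so, how many samples are needed, and can its distances also approximate $d$ at that cost?

We answer both by treating the problem as one of distribution testing. Our contributions are as follows.

- We call a pseudometric *faithful* if it dominates $d$ and is small on all $\tau$-approximately bisimilar pairs (Section 3.1).
- We give a polynomial-time algorithm that learns a faithful pseudometric from about $A(n\sqrt k+n^{2/3}k+\tau nk)$ samples, where $k$ bounds the number of distinct behaviours (Theorem 8). It yields a Euclidean embedding with a value bound that has no additive error, and a state aggregation no larger than the bisimulation quotient (Corollary 9).
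- We prove that all three terms of this rate are necessary, even for a fixed policy (Theorem 10).
- We prove that approximating $d$ from both sides needs nearly $n^2$ samples, even within a factor that is almost exponential in the horizon (Theorem 12).

The next section collects the definitions and earlier results that we use.

## 2 Background

### 2.1 Markov decision processes

We consider a Markov decision process (MDP) with a set $\mathcal X$ of $n$ states, $A$ actions, transition distributions $P^a_x$, and rewards in $[0,1]$ with means $r^a_x$. The discount factor is $\gamma\in(0,1)$, the horizon is $H=1/(1-\gamma)$, and $V^*$ is the optimal value function.

The learner has a generative model: a *sample* at a chosen pair $(x,a)$ is an independent draw of a reward and a next state. Fixing a policy $\pi$ gives an MDP with one action, so the case $A=1$ covers the on-policy setting of MICo and KSMe, with $V^\pi$ in place of $V^*$.

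### 2.2 Bisimulation metrics and approximate bisimulation

For a pseudometric $\rho$ on $\mathcal X$, the Kantorovich distance $\mathcal W(\rho)(p,q)$ is the least value of $\mathbb E\rho(U,V)$ over couplings $(U,V)$ of $p$ and $q$. By duality, it is also the largest value of $\langle g,p-q\rangle$ over functions $g$ that are 1-Lipschitz for $\rho$. If $\rho\le1$, then $g$ may be taken with values in $[0,1]$, and $\mathcal W(\rho)(p,q)\le \mathrm{TV}(p,q)=\frac12\|p-q\|_1$.

The bisimulation metric $d$ is the unique fixed point of
$$\mathcal F(\rho)(x,y)=\max_a\Big\{(1-\gamma)|r^a_x-r^a_y|+\gamma\,\mathcal W(\rho)(P^a_x,P^a_y)\Big\}.$$
In this normalisation, $(1-\gamma)|V^*(x)-V^*(y)|\le d(x,y)\le 1$ (Ferns et al., 2004).

The following notion is due to Desharnais et al. (2008); we allow the rewards to differ as well.

**Definition 1.** A symmetric relation $E$ on $\mathcal X$ is a *$\tau$-bisimulation* if, for all $(x,y)\in E$ and all $a$, we have $|r^a_x-r^a_y|\le\tau$ and some coupling of $P^a_x$ and $P^a_y$ gives $E$ probability at least $1-\tau$. We write $\sim_\tau$ for the union of all $\tau$-bisimulations. The *$\tau$-width* of the MDP is the largest size of a set in which no two distinct states are related by $\sim_\tau$.

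The relation $\sim_\tau$ is itself a $\tau$-bisimulation. For $\tau=0$ it is ordinary bisimilarity, and the width is the number of bisimulation classes.

### 2.3 Distribution testing

Our first lower bound uses two published results.

**Theorem 2.** There is a constant $c_0>0$ such that the following hold for tests that err with probability at most $1/5$ on distributions over $N$ points, with $N$ large.

1. (Bhattacharya and Valiant, 2015.) If a test distinguishes $p=q$ from $\|p-q\|_1\ge c_0$ using $M$ samples of $p$ and $m\le M$ samples of $q$, then $m=\Omega(\max\{\sqrt N,N/\sqrt M\})$.
2. (Canonne et al., 2022.) Let $\mathsf u$ be uniform, and let $\tau$ be below a sufficiently small constant. Distinguishing $\|q-\mathsf u\|_1\le\tau$ from $\|q-\mathsf u\|_1\ge c_0$ takes $\Omega(\tau N/\log N)$ samples.

The first result is stated there for $M$ above a constant multiple of $N^{2/3}$. The remaining case follows by giving the test more samples of $p$.

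### 2.4 Prior work on learning bisimulation from samples

Larsen and Skou (1991) showed that probabilistic bisimilarity can be detected by statistical experiments. Ferns et al. (2006) and Tao et al. (2025) estimate bisimulation metrics through empirical transition distributions. Calo et al. (2025) estimate the distance between two $n$-state chains from $\tilde O(n^3)$ streamed transitions, for fixed horizon and accuracy. Closest to our aim, Kiefer and Tang (2021) merge bisimilar states of a chain that is known through samples. They start from an $\ell_1$-accurate model, and their evidence that the resulting quotient is small is empirical. Latent states of block MDPs can be decoded under further structural and separation assumptions (Du et al., 2019; Jedra et al., 2023). We know of no earlier algorithm that tests bisimilarity in general MDPs with $n^{2-\Omega(1)}$ samples per action and polynomial dependence on the horizon.

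Testing the equality of two distributions on $N$ points takes $\Theta(N^{2/3})$ samples (Batu et al., 2013; Chan et al., 2014), and Do Ba et al. (2011) treat Kantorovich distances over a known metric. Kumar et al. (2025) cluster distributions that are promised to be equal or far apart. In our problem the ground metric is unknown and there is no such promise. We borrow the normalisation by counts of Chan et al. (2014), and the use of a separate sample to rescale a test statistic (Diakonikolas and Kane, 2016; Canonne et al., 2022).

## 3 Faithful metrics

### 3.1 Definition

**Definition 3.** A pseudometric $\rho$ on $\mathcal X$ is *$(\varepsilon,\tau)$-faithful* if $\rho(x,y)\ge d(x,y)$ for all $x,y$, and $\rho(x,y)\le\varepsilon$ whenever $x\sim_\tau y$.

A faithful pseudometric distinguishes $x\sim_\tau y$ from $d(x,y)>\varepsilon$ for all pairs at once.

We learn one by iterating an approximation to $\mathcal F$. Testing all pairs of next-state distributions for equality is not enough for this. The pairs that pass form a graph which may contain long paths. Merging a path identifies distant states, while cutting it may separate bisimilar ones. Moreover, a constant-factor loss in each update would compound to a loss exponential in $H$.

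The way out is that a long path contains many states with nearly the same next-state distribution, so their samples can be pooled. A larger pool gives a sharper test. That test either breaks the path safely or certifies a still larger pool. In the end, each state either lies in a component of small diameter or has a pool large enough to learn its next-state distribution.

### 3.2 Witness functions from few samples

In this subsection all distributions are on a set of at most $k$ points. For $M\ge1$, define
$$D_M(p,q)=\sum_i\frac{(p_i-q_i)^2}{p_i+q_i+1/M}.$$
This divergence has four elementary properties.

- **(D1)** $D_M(p,q)\le\|p-q\|_1$, and $\|p-q\|_1^2\le(2+k/M)D_M(p,q)$ by Cauchy–Schwarz.
- **(D2)** $D_{KM}\le KD_M$ for $K\ge1$.
- **(D3)** $D_M$ is convex in each argument.
- **(D4)** With $\psi(p)_i=\sqrt{p_i+1/(2M)}$, we have $\|\psi(p)-\psi(q)\|_2^2\le D_M(p,q)\le2\|\psi(p)-\psi(q)\|_2^2$.

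Given distributions $p'$ and $q'$, draw $\mathrm{Poi}(M)$ samples from each. The counts $X_i\sim\mathrm{Poi}(Mp'_i)$ and $Y_i\sim\mathrm{Poi}(Mq'_i)$ are all independent. Form the vector with entries $(X_i-Y_i)/\max\{1,X_i+Y_i\}$. An *$(M,R)$-witness* for $(p',q')$ is the average of $R$ independent copies of this vector. Its entries lie in $[-1,1]$.

A witness for $(p',q')$ also separates any fixed nearby pair $(p,q)$. This is what makes pooling possible.

**Lemma 4.** Suppose that $D_M(p,p')\le\alpha$, $D_M(q,q')\le\alpha$, $D_M(p,q)>400\alpha$ and $RM\alpha\ge2$. Then an $(M,R)$-witness $f$ for $(p',q')$ satisfies $\langle f,p-q\rangle\ge28\alpha$ with probability at least $1/2$.

*Proof.* Put $t_i=p'_i+q'_i$ and $w_i=(1-e^{-Mt_i})/t_i$, with $w_i=M$ if $t_i=0$. Then
$$\frac1{t_i+1/M}\le w_i\le\frac2{t_i+1/M}.$$
Given $X_i+Y_i=s\ge1$, the $i$th entry of one copy has mean $(p_i'-q_i')/t_i$ and variance at most $1/s$. Hence its mean squared deviation from $(p_i'-q_i')/t_i$ is at most $2/(s+1)$, and this also holds for $s=0$. Since $\mathbb E[1/(X_i+Y_i+1)]=w_i/M$, we get
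$$\mathbb Ef_i=w_i(p'_i-q'_i),\qquad \operatorname{Var}f_i\le\frac{2w_i}{RM}.$$

Write $\|v\|_w^2=\sum_iw_iv_i^2$ and $S=\|p'-q'\|_w^2$. By (D4) and the triangle inequality,
$$S\ge D_M(p',q')\ge(\sqrt{200}-2)^2\alpha\ge128\alpha.$$

We split $p-p'$ into two parts. On coordinates with $p_i>3p'_i+1/M$, we have $p_i-p_i'\ge(p_i+p_i'+1/M)/2$, so this part has $\ell_1$ norm at most $2\alpha$. On the other coordinates, $p_i+p'_i+1/M\le4(t_i+1/M)$, so that part has squared $w$-norm at most $8\alpha$. Splitting $q-q'$ in the same way gives
$$p-q=(p'-q')+b+c,\qquad \|b\|_w^2\le32\alpha\le S/4,\qquad\|c\|_1\le4\alpha.$$

Let $v=p'-q'+b$. By Cauchy–Schwarz, $\mathbb E\langle f,v\rangle\ge S/2$. The entries of $f$ are independent, so
$$\operatorname{Var}\langle f,v\rangle\le\frac{2\|v\|_w^2}{RM}\le\frac{9S}{2RM}.$$
Chebyshev's inequality gives $\Pr[\langle f,v\rangle<S/4]\le72/(RMS)<1/2$. Outside this event, $\langle f,p-q\rangle\ge S/4-4\alpha\ge28\alpha$. ∎

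To start the pooling we need a test that takes many samples from only one of two distributions. Call $p$ and $q$ *$(\theta,\tau)$-close* if
$$\|p-q\|_1\le\theta,\qquad\sum_i(p_i-2q_i)_+\le\tau,\qquad\sum_i(q_i-2p_i)_+\le\tau.$$
The next lemma is proved in Appendix A.

**Lemma 5.** There is an absolute constant $C_0\ge2$ with the following property. Let $\theta\in(0,1)$, $\tau\ge0$, $M\ge1$ and $m=(\tau M+\sqrt M)/\theta$. There is a test using $O(m\log(k/\delta))$ samples of $p$ and $O((m+M)\log(k/\delta))$ samples of $q$, in expectation, which with probability at least $1-\delta$ accepts if $p$ and $q$ are $(\theta,\tau)$-close and rejects if $D_M(p,q)>C_0\theta$.

### 3.3 Pooling samples across states

For the rest of Section 3, the $\tau$-width is at most $k$, where $2\le k\le n$. Set
$$J_0=\big\lceil\sqrt{\log_2k}\,\big\rceil,\qquad K=2^{J_0},\qquad\Lambda=3C_0K^2\,400^{J_0}=e^{O(\sqrt{\log k})}.$$
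Sample counts are in expectation. If a set that should have at most $k$ elements turns out to be larger, the algorithm aborts, so the counts also hold on failure events.

**Proposition 6.** Let $\eta\in(0,1)$, $k^{2/3}\le M\le k$ and $\theta=\eta^2M/(\Lambda k)$. Let $(p_x)_{x\in\mathcal X}$ be distributions on a common set of at most $k$ points, with $p_x$ and $p_y$ being $(\theta,\tau)$-close whenever $x\sim_\tau y$. From
$$\mathrm{poly}\big(\Lambda/\eta,\log(n/\delta)\big)\cdot\big(kM+nk/\sqrt M+\tau nk\big)$$
samples, one can compute a partition $\mathcal X=\mathcal Y\cup\mathcal C_1\cup\mathcal C_2\cup\cdots$ and distributions $(q_x)_{x\in\mathcal Y}$ such that, with probability at least $1-\delta$:

1. states related by $\sim_\tau$ lie in the same part;
2. $\|p_x-p_y\|_1\le\eta$ whenever $x$ and $y$ lie in the same $\mathcal C_i$;
3. $\|p_x-q_x\|_1\le3\eta$ for every $x\in\mathcal Y$.

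*Proof.* Let $J\ge0$ be least with $K^JM\ge k$. Then $J\le J_0$ and $K^J\le Kk/M$. For $0\le j\le J$, put
$$M_j=K^jM,\qquad\alpha_j=(400K)^j\,C_0K\theta.$$
Both $\alpha_j$ and $\alpha_j/M_j$ increase with $j$, and $\alpha_J\le\eta^2/3$ by the choice of $\Lambda$. Hence $\alpha_j(2+k/M_j)\le3\alpha_J\le\eta^2$, and (D1) gives
$$D_{M_j}(p,q)\le\alpha_j\quad\Longrightarrow\quad\|p-q\|_1\le\eta.\tag{1}$$

We construct sets $\mathcal X=\mathcal Y_0\supseteq\dots\supseteq\mathcal Y_J=\mathcal Y$. At level $j$ there is a set of at most $k$ states called *landmarks*. Each $x\in\mathcal Y_j$ has a *pool* of $K^j$ distinct landmarks $z$, all satisfying $D_{M_j}(p_x,p_z)\le\alpha_j$. Let $\bar p_x$ be the average of $p_z$ over this pool. By (D3), $D_{M_j}(p_x,\bar p_x)\le\alpha_j$.

Let $\ell$ be a sufficiently large multiple of $\log(n/\delta)$. Each step below uses fresh samples. Conditionally on the success of the earlier steps, it fails with probability at most $\delta/(2J+2)$.

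*Level 0.* Associate with every state one sample for the role of $p$ in Lemma 5 and an independent one for the role of $q$. By a union bound, the tests for all ordered pairs are correct. Scan the states in order. If the test on $(p_x,p_z)$ accepts for an existing landmark $z$, give $x$ the pool $\{z\}$. Otherwise make $x$ a landmark, with pool $\{x\}$.

No two landmarks are related by $\sim_\tau$, so there are at most $k$. The pools are valid because $C_0\theta\le\alpha_0$. The samples for the role of $q$ are only ever read at landmarks, so only those need to be drawn.

*From level $j$ to level $j+1$.* Let $R=\lceil\Lambda/\eta^2\rceil$, so that $RM_j\alpha_j\ge 2M^2/k\ge2$. Draw $2R\ell$ independent batches of $\mathrm{Poi}(M)$ samples from each landmark. Merging one batch from each member of the pool of $x$ gives the counts of $\mathrm{Poi}(M_j)$ samples of $\bar p_x$. Use half of the batches for first arguments and half for second arguments. For each pair $x,y\in\mathcal Y_j$, this gives $\ell$ independent $(M_j,R)$-witnesses for $(\bar p_x,\bar p_y)$.

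Let $\mathcal G$ be the set of all these witnesses. By Lemma 4 and a union bound, all $x,y\in\mathcal Y_j$ satisfy
$$D_{M_j}(p_x,p_y)>400\alpha_j\quad\Longrightarrow\quad\langle f,p_x-p_y\rangle\ge28\alpha_j\ \text{ for some }f\in\mathcal G.\tag{2}$$

Next, let $\hat p_x$ be the empirical distribution of $\lceil\ell/\theta^2\rceil$ new samples of $p_x$. By Hoeffding's inequality, $|\langle f,\hat p_x-p_x\rangle|\le\theta$ for all $f\in\mathcal G$ and all $x$. Define a graph on $\mathcal Y_j$ by joining $x$ and $y$ when $|\langle f,\hat p_x-\hat p_y\rangle|\le3\theta$ for all $f\in\mathcal G$. States related by $\sim_\tau$ are joined, and every edge satisfies $|\langle f,p_x-p_y\rangle|\le5\theta$ for all $f\in\mathcal G$.

Put $s=K^{j+1}$, so that $\alpha_j\ge2s\theta$. If $x$ and $y$ are at graph distance at most $6s$, then $|\langle f,p_x-p_y\rangle|\le30s\theta<28\alpha_j$ for all $f\in\mathcal G$. By (2) and (D2),
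$$\operatorname{dist}(x,y)\le6s\quad\Longrightarrow\quad D_{M_{j+1}}(p_x,p_y)\le400K\alpha_j=\alpha_{j+1}.\tag{3}$$
Each component of diameter at most $6s$ becomes a part $\mathcal C_i$. It has property 2 by (1) and (3). The other components form $\mathcal Y_{j+1}$. No pair related by $\sim_\tau$ is separated.

The new landmarks are a maximal independent set of the graph. No two of them are related by $\sim_\tau$, so there are at most $k$. Each $x\in\mathcal Y_{j+1}$ is the start of a shortest path of length $3s$. Consider the vertices of this path at distances $0,3,\dots,3(s-1)$ from $x$. Their closed neighbourhoods are disjoint, and each contains a landmark. This gives $s$ distinct landmarks within distance $3s$ of $x$, which form a valid pool by (3).

*The last level.* Draw $\lceil\ell M/\eta^2\rceil$ samples from each landmark, and let $q_x$ be the empirical distribution of the samples in the pool of $x$. It is built from $N\ge\ell k/\eta^2$ independent samples and has mean $\bar p_x$. So $\mathbb E\|q_x-\bar p_x\|_1\le\sqrt{k/N}\le\eta$. By the bounded differences inequality, $\|q_x-\bar p_x\|_1\le2\eta$ except with probability $e^{-N\eta^2/2}\le e^{-\ell}$. Together with (1), this gives property 3.

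*Sample count.* Level 0 uses $O(\ell(nm+kM))$ samples, where
$$m=(\tau M+\sqrt M)/\theta=\Lambda\eta^{-2}\big(\tau k+k/\sqrt M\big).$$
Each later step uses $O(\ell(RkM+n\theta^{-2}))$ samples. Since $M\ge k^{2/3}$, we have $\theta^{-2}=\Lambda^2\eta^{-4}k^2/M^2\le\Lambda^2\eta^{-4}k/\sqrt M$. Summing over the steps gives the stated bound. ∎

### 3.4 A sample-based Kantorovich update

Fix $\varepsilon\in(0,1/2)$, and set
$$\eta=\frac{\varepsilon}{30H},\qquad\lambda=\frac{\log k}{\eta},\qquad\omega=\frac{\eta^2}{12\lambda H\Lambda}.$$
Assume that $\tau\le\omega$, and set
$$M=\max\big\{\min(k,n^{2/3}),\ \tau k/\omega\big\},\qquad\zeta=\frac{\omega M}{k},\qquad\nu=2H\zeta.$$
Then $k^{2/3}\le M\le k$, $\lambda\ge1$, $\tau\le\zeta$ and $2\zeta\le\nu\le\eta$. The parameter $\theta$ of Proposition 6 equals $6\lambda\nu$.

Call a pseudometric $\rho$ *admissible* if $\rho\le1$ and $\rho(x,y)\le\nu$ whenever $x\sim_\tau y$. The following update raises this bound by only an additive amount, which is why it can be iterated.

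**Proposition 7.** Let $\rho$ be a known admissible pseudometric and let $a$ be an action. Using one call to Proposition 6 and $O(n\zeta^{-2}\log(n/\delta))$ further samples, one can compute a pseudometric $\sigma\le1$ such that, with probability at least $1-\delta$,
$$\sigma(x,y)\ge\mathcal W(\rho)(P^a_x,P^a_y)-15\eta\ \text{ for all }x,y,\qquad\sigma(x,y)\le\nu+2\zeta\ \text{ if }x\sim_\tau y.$$

*Proof.* Write $P_x=P^a_x$ and $\mathcal W=\mathcal W(\rho)$. Let $Z$ be a maximal set of states with pairwise distances above $\nu$. By admissibility $|Z|\le k$, and every state is within $\nu$ of $Z$. We map states randomly into $Z$ by the exponential mechanism (McSherry and Talwar, 2007):
$$\kappa(u,z)=\frac{e^{-\lambda\rho(u,z)}}{\sum_{z'\in Z}e^{-\lambda\rho(u,z')}},\qquad p_x=\sum_uP_x(u)\,\kappa(u,\cdot).$$
One sample at $(x,a)$ yields one sample of $p_x$.

The distribution $\kappa(u,\cdot)$ minimises expected distance from $u$ minus $1/\lambda$ times entropy. Comparing it with the point mass at a nearest point of $Z$ gives $\sum_z\kappa(u,z)\rho(u,z)\le\nu+(\log k)/\lambda\le2\eta$. Thus
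$$\mathcal W(P_x,p_x)\le2\eta.\tag{4}$$

If $u\sim_\tau v$, then $\kappa(u,\cdot)\le e^{2\lambda\nu}\kappa(v,\cdot)\le2\kappa(v,\cdot)$, and the first inequality gives $\|\kappa(u,\cdot)-\kappa(v,\cdot)\|_1\le4\lambda\nu$. For $x\sim_\tau y$, average these bounds over the coupling in Definition 1. This gives
$$\|p_x-p_y\|_1\le4\lambda\nu+2\tau\le\theta,\qquad\sum_z\big(p_x(z)-2p_y(z)\big)_+\le\tau.$$
By symmetry, $p_x$ and $p_y$ are $(\theta,\tau)$-close. We may therefore apply Proposition 6, with failure probability $\delta/2$.

For each $x,y\in\mathcal Y$, compute a 1-Lipschitz function $g_{xy}:\mathcal X\to[0,1]$ with $\langle g_{xy},q_x-q_y\rangle=\mathcal W(q_x,q_y)$. From $O(\zeta^{-2}\log(n/\delta))$ fresh samples per state, form empirical distributions $\hat P_z$. With probability at least $1-\delta/2$, we have $|\langle g_{xy},\hat P_z-P_z\rangle|\le\zeta/2$ for all $x,y,z$. Define
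$$\sigma(x,y)=\begin{cases}\max_{u,v\in\mathcal Y}|\langle g_{uv},\hat P_x-\hat P_y\rangle|&\text{if }x,y\in\mathcal Y,\\0&\text{if }x,y\text{ lie in the same }\mathcal C_i,\\1&\text{otherwise.}\end{cases}$$
This is a pseudometric bounded by 1.

The lower bound on $\sigma$ is trivial for states in different parts. For $x,y\in\mathcal C_i$, (4) gives $\mathcal W(P_x,P_y)\le4\eta+\eta/2$. For $x\in\mathcal Y$, it gives $\mathcal W(P_x,q_x)\le7\eta/2$. Hence, for $x,y\in\mathcal Y$,
$$\sigma(x,y)\ge\langle g_{xy},P_x-P_y\rangle-\zeta\ge\mathcal W(q_x,q_y)-7\eta-\zeta\ge\mathcal W(P_x,P_y)-15\eta.$$

If $x\sim_\tau y$, the two states lie in the same part. Then either $\sigma(x,y)=0$, or $\sigma(x,y)\le\mathcal W(P_x,P_y)+\zeta\le\nu+\tau+\zeta\le\nu+2\zeta$. ∎

### 3.5 Learning faithful metrics and Euclidean embeddings

We can now prove our main result.

**Theorem 8.** There is an absolute constant $C$ with the following property. Let $2\le k\le n$, let $\varepsilon,\delta\in(0,1/2)$, and let
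$$\Xi=e^{C\sqrt{\log k}}\,(H/\varepsilon)^C\log^C(nA/\delta),\qquad0\le\tau\le1/\Xi.$$
There is a polynomial-time algorithm which, on every MDP of $\tau$-width at most $k$, returns an $(\varepsilon,\tau)$-faithful pseudometric with probability at least $1-\delta$. Its expected number of samples is at most
$$\Xi\cdot A\,\big(n\sqrt k+n^{2/3}k+\tau nk\big).$$

The choice $k=n$ is always allowed. With $\tau=0$ it gives $n^{2/3+o(1)}$ samples per state–action pair, when $H$, $1/\varepsilon$ and $\log(A/\delta)$ are $n^{o(1)}$.

*Proof.* For $C$ large we have $\tau\le\omega$, so Section 3.4 applies. Let $T=\lceil H\log(4/\varepsilon)\rceil$. Divide the failure probability equally among one reward estimation step and $TA$ calls to Proposition 7.

First compute estimates $\hat r^a_x$ within $\zeta/2$ of all mean rewards. Start from $\rho_0=0$. Given $\rho_t$, apply Proposition 7 with fresh samples to each action $a$ to obtain $\sigma^a_t$, and set
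$$\rho_{t+1}(x,y)=\max_a\big\{(1-\gamma)|\hat r^a_x-\hat r^a_y|+\gamma\,\sigma_t^a(x,y)\big\}.$$
This is a pseudometric bounded by 1. If $x\sim_\tau y$, then
$$\rho_{t+1}(x,y)\le(1-\gamma)\,2\zeta+\gamma(\nu+2\zeta)=\gamma\nu+2\zeta=\nu.$$
So every $\rho_t$ is admissible.

Proposition 7 also gives $\mathcal F(\rho_t)\le\rho_{t+1}+15\eta$. If $d\le\rho_t+e$ for a constant $e$, it follows that
$$d=\mathcal F(d)\le\mathcal F(\rho_t)+\gamma e\le\rho_{t+1}+15\eta+\gamma e.$$
Starting from $e=1$, we obtain $d\le\rho_T+\gamma^T+15H\eta\le\rho_T+3\varepsilon/4$. Since $\nu\le\varepsilon/4$, the pseudometric
$$\rho(x,y)=\rho_T(x,y)+\tfrac34\varepsilon\,\mathbf 1[x\ne y]$$
is $(\varepsilon,\tau)$-faithful.

For the sample count, the choice of $M$ gives
$$kM\le n^{2/3}k+\frac{\tau nk}{\omega},\qquad\frac{nk}{\sqrt M}\le n\sqrt k+n^{2/3}k,\qquad\zeta^{-2}\le\frac{k}{\omega^2\sqrt M}.$$
Apart from $A$, all remaining factors are absorbed by $\Xi$. The computation consists of polynomially many arithmetic operations, graph searches and transportation problems. ∎

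**Corollary 9.** Under the hypotheses of Theorem 8, with a larger $C$ and the same form of sample bound, one can compute both of the following with probability at least $1-\delta$.

1. An embedding $\phi:\mathcal X\to\mathbb R^{O(\log n)}$ such that $\|\phi(x)-\phi(y)\|_2\le\varepsilon$ whenever $x\sim_\tau y$, and
$$(1-\gamma)|V^*(x)-V^*(y)|\le d(x,y)\le\|\phi(x)-\phi(y)\|_2\qquad\text{for all }x,y.$$
2. A set of representatives no larger than the true $\tau$-width, and an assignment of each state to a representative at bisimulation distance at most $\varepsilon$.

*Proof.* Learn $\rho$ with accuracy $\varepsilon/(C'\log n)$ for a large constant $C'$. Apply the embedding of Bourgain (1985), in the algorithmic form of Linial et al. (1995), followed by the Johnson–Lindenstrauss lemma (1984). This gives $\phi$ of dimension $O(\log n)$ with
$$\rho(x,y)\le\|\phi(x)-\phi(y)\|_2\le C'\log n\cdot\rho(x,y),$$
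which proves the first part. For the second, take a maximal set of states with pairwise $\rho$-distances above $\varepsilon$. No two of its members are related by $\sim_\tau$, and every state is within $\varepsilon$ of a member in $\rho$, hence also in $d$. ∎

## 4 Lower bounds

### 4.1 Optimality of the rate

The next theorem holds already for logarithmic horizons, where the dependence of $\Xi$ on $H$ is polylogarithmic.

**Theorem 10.** There are constants $c,C>0$ with the following property. Let $C\le k\le n$, $A\ge1$, $H\ge C\log k$ and $\varepsilon,\tau\le c$. Suppose that an algorithm returns an $(\varepsilon,\tau)$-faithful pseudometric with probability at least $9/10$, using at most $Q$ samples in expectation, on every MDP with $n$ states, $A$ actions and $\tau$-width at most $k$. Then
$$Q\ge\frac{c\,A\,(n\sqrt k+n^{2/3}k+\tau nk)}{\log^2k}.$$

*Proof.* By the Gilbert–Varshamov bound, there are $N=\Theta(k/\log k)$ binary words of length $b=O(\log k)$ with pairwise Hamming distances at least $b/4$, where $Nb\le k/2$. For each word, build a deterministic cycle of $b$ states, ignoring the action, whose rewards spell that word. Call the first state of each cycle an *anchor*. As $H\ge2b$, distinct anchors are at distance at least $\gamma^b/4\ge1/8$.

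Add $G=\lfloor k/4\rfloor$ groups, each of $g=\lfloor n/(2G)\rfloor\ge2$ states. These states have reward 0 and move to anchors. Make all remaining states absorbing with reward 0. If two group states use distributions $p$ and $q$ under the same action, their distance is at least $\|p-q\|_1/32$. For $c$ small, this exceeds $\varepsilon$ whenever $\|p-q\|_1\ge c_0/2$.

*The first two terms.* Fix any prior on instances $(p,q)$ of Theorem 2(1). We construct a test with average error at most $1/5$. We may assume that $p=q$ has positive probability, since otherwise the test can always reject.

Call a pair of a group and an action a *cell*. Choose a cell uniformly at random, and a uniformly random state in its group. In that cell, let the chosen state use $q$ and the other states use $p$. In every other cell, let all states use one common distribution, drawn independently from the prior conditioned on $p=q$. The width of this MDP is at most $Nb+G+2\le k$.

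Run the algorithm. Reject if it requests more than $M=20Q/(GA)$ samples in the chosen cell, or more than $m=M/g$ samples at the chosen state and action. Otherwise, accept exactly when $\rho\le\varepsilon$ within every group.

A far instance is rejected with probability at least $9/10$. Conditionally on $p=q$, the MDP is independent of the chosen cell and state. By Markov's inequality, each limit is then exceeded with probability at most $1/20$, so the test accepts with probability at least $4/5$.

There are finitely many deterministic tests with these sample sizes, and the prior was arbitrary. By the minimax theorem, some randomised test has error at most $1/5$ on every instance. Theorem 2(1) gives $m=\Omega(\sqrt N)$ and $m\sqrt M=\Omega(N)$. Since $m=\Theta(Q/(nA))$ and $M=\Theta(Q/(kA))$,
$$Q/A=\Omega(n\sqrt N),\qquad Q/A=\Omega(n^{2/3}k^{1/3}N^{2/3}).$$

*The third term.* Fix a prior on instances $q$ of Theorem 2(2), again assuming that close instances have positive probability. Place $q$ at a uniformly random pair of a group state and an action. At every other such pair, place an independent draw from the prior conditioned on $\|q-\mathsf u\|_1\le\tau$. The group states other than the chosen one are pairwise $\tau$-bisimilar, so the width is at most $k$.

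If $q$ is close to uniform, the chosen state is $\tau$-bisimilar to the others too. If $q$ is far, the chosen state is at distance more than $\varepsilon$ from them. The same argument, with a limit of $10Q/(GgA)$ samples at the chosen pair, gives $Q/A=\Omega(n\tau N/\log N)$.

Substituting $N=\Theta(k/\log k)$ in the three bounds completes the proof. ∎

### 4.2 Two-sided approximation

A faithful metric may overestimate $d$ on pairs that are not $\tau$-bisimilar. We now show that this cannot be avoided at the cost of Theorem 8.

Let $n$ be large and $18\log_2n\le H\le n^{1/4}$. Put $h=\lfloor H/(6\log_2n)\rfloor$, and let $N=2^b$ be the largest power of two with $5Nh+2\le n$. We need a version of the known hardness of estimating support size (Valiant and Valiant, 2011). Appendix A proves it by the moment-matching method of Wu and Yang (2019).

**Lemma 11.** There are priors $\Pi_0,\Pi_1$ on distributions over $N$ points, and an integer $m=\Omega(N/(h\log^2n))$, such that:

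1. $p\sim\Pi_0$ satisfies $\mathrm{TV}(p,\mathsf u)\le1/2$ with probability $1-o(1/n)$;
2. $p\sim\Pi_1$ satisfies $\mathrm{TV}(p,\mathsf u)\ge1-1/(2h)$ with probability $1-o(1/n)$;
3. the laws of $m$ samples from $p\sim\Pi_0$ and from $p\sim\Pi_1$ differ by $o(1/n)$ in total variation.

**Theorem 12.** Consider MDPs with $n$ states, two actions and two designated states $x,y$. Distinguishing $d(x,y)\le2^{-h}$ from $d(x,y)\ge1/4$ with probability at least $2/3$ requires $\Omega(n^2/H^3)$ expected samples in the worst case.

*Proof.* Let $x_0$ and $y_0$ be absorbing states with rewards 0 and 1, so that $d(x_0,y_0)=1$. All other rewards are 0. For $t=1,\dots,h$, add a stage with the following states.

- There are $N$ *register* states, indexed by $\{0,1\}^b$. The first action rotates the string. The second moves to $x_{t-1}$ if the first bit is 0, and to $y_{t-1}$ otherwise.
- There are two complete binary trees of depth $b$, with roots $x_t$ and $y_t$, in which the action selects the child. Leaf $i$ of the first tree moves to the register according to a distribution $p_{t,i}$. Each leaf of the second tree moves to the register uniformly.

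This uses at most $5Nh+2$ states, and we pad with absorbing states. The designated states are $x_h$ and $y_h$.

Put $\Delta_t=d(x_t,y_t)$ and $\Theta_t=\max_i\mathrm{TV}(p_{t,i},\mathsf u)$. Distinct register states of stage $t$ are at distance between $\gamma^b\Delta_{t-1}$ and $\Delta_{t-1}$. Also, $\Delta_t=\gamma^{b+1}\max_i\mathcal W(d)(p_{t,i},\mathsf u)$. Hence
$$\gamma^{2b+1}\,\Theta_t\,\Delta_{t-1}\le\Delta_t\le\Theta_t\,\Delta_{t-1}.$$

Consider two random MDPs. In the first, all $p_{t,i}$ are drawn independently from $\Pi_0$. Then $\Delta_h\le2^{-h}$ with probability $1-o(1)$. In the second, one uniformly random leaf of the first tree in each stage is *marked*, and its distribution is drawn from $\Pi_1$ instead. Since $(2b+1)h\le H/2$, with probability $1-o(1)$ we have
$$\Delta_h\ge\gamma^{H/2}\Big(1-\frac1{2h}\Big)^h\ge\frac14.$$

Couple two runs of an algorithm as follows. Generate the first MDP and all of its sample sequences, and choose the marks independently. In the second MDP, reuse the sequences at unmarked states. By Lemma 11, the first $m$ samples at all marked leaves can also be reused, except with probability $o(1)$.

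The runs then agree unless the first run takes more than $m$ samples at a marked leaf. Suppose that the algorithm takes at most $Q$ expected samples on every MDP satisfying the promise. On such an MDP, at most $Q/m$ leaves exceed $m$ samples in expectation. Each leaf is marked with probability at most $1/N$, independently of the first run. So the runs differ with probability at most $Q/(mN)+o(1)$.

Correctness requires them to differ with probability at least $1/3-o(1)$. Therefore
$$Q=\Omega(mN)=\Omega\Big(\frac{n^2}{h^3\log^2n}\Big)=\Omega(n^2/H^3).\qquad∎$$

## 5 Discussion

Theorems 8 and 12 show that zero distance and very small distance have different statistical costs. Take two actions and $H=\log^3n$. Distinguishing $d(x,y)=0$ from $d(x,y)\ge1/4$ can be done with $n^{5/3+o(1)}$ samples. If zero is replaced by $2^{-h}=n^{-\Theta(\log n)}$, then $n^2/\mathrm{polylog}(n)$ samples are needed. The latter bound therefore applies to every estimator satisfying
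$$d-\tfrac1{20}\le\rho\le 2^{h-4}\,d+\tfrac1{20},$$
Euclidean or not, since such an estimator separates the two cases.

The reason is visible in the proof of Theorem 12. A tiny bisimulation distance can be a product of many moderate contractions, each of which is expensive to detect. Approximate bisimilarity asks for close agreement at every step, and its cost grows only linearly with $\tau$. When samples are scarce, faithfulness is thus an attainable target for a representation, while matching the bisimulation metric in general is not.

Our results have limitations. The upper and lower bounds differ by a factor $e^{O(\sqrt{\log k})}$ and logarithms, and we have not optimised the powers of $H$ and $1/\varepsilon$. The algorithm needs an upper bound $k$ on the width, although $k=n$ is always valid. It is also tabular and uses a generative model, and we make no claim about its practical performance.

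## 6 Conclusion

We have shown that one representation can have the domination property of MICo together with the collapsing property and Euclidean structure of KSMe. It can be learnt from polynomially fewer samples than the transition model, for control as well as for a fixed policy. Its sample complexity is $A(n\sqrt k+n^{2/3}k+\tau nk)$, up to the factors just described. Whether the pooling of samples across similar states can be carried over to function approximation remains open.

## References

- T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith and P. White. Testing closeness of discrete distributions. *J. ACM*, 2013.
- B. B. Bhattacharya and G. Valiant. Testing closeness with unequal sized samples. *NeurIPS*, 2015.
- J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*, 1985.
- S. Calo, A. Jonsson, G. Neu, L. Schwartz and J. Segovia-Aguas. Distances for Markov chains from sample streams. arXiv:2505.18005, 2025.
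- C. L. Canonne, A. Jain, G. Kamath and J. Li. The price of tolerance in distribution testing. *COLT*, 2022.
- P. S. Castro. Scalable methods for computing state similarity in deterministic Markov decision processes. *AAAI*, 2020.
- P. S. Castro, T. Kastner, P. Panangaden and M. Rowland. MICo: Improved representations via sampling-based state similarity for Markov decision processes. *NeurIPS*, 2021.
- P. S. Castro, T. Kastner, P. Panangaden and M. Rowland. A kernel perspective on behavioural metrics for Markov decision processes. *TMLR*, 2023.
- S.-O. Chan, I. Diakonikolas, G. Valiant and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.
- J. Desharnais, V. Gupta, R. Jagadeesan and P. Panangaden. Metrics for labeled Markov systems. *CONCUR*, 1999.
- J. Desharnais, F. Laviolette and M. Tracol. Approximate analysis of probabilistic processes: Logic, simulation and games. *QEST*, 2008.
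- I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.
- K. Do Ba, H. L. Nguyen, H. N. Nguyen and R. Rubinfeld. Sublinear time algorithms for earth mover's distance. *Theory Comput. Syst.*, 2011.
- S. S. Du, A. Krishnamurthy, N. Jiang, A. Agarwal, M. Dudík and J. Langford. Provably efficient RL with rich observations via latent state decoding. *ICML*, 2019.
- N. Ferns, P. Panangaden and D. Precup. Metrics for finite Markov decision processes. *UAI*, 2004.
- N. Ferns, P. S. Castro, D. Precup and P. Panangaden. Methods for computing state similarity in Markov decision processes. *UAI*, 2006.
- Y. Jedra, J. Lee, A. Proutière and S.-Y. Yun. Nearly optimal latent state decoding in block MDPs. *AISTATS*, 2023.
- W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.
- S. Kiefer and Q. Tang. Approximate bisimulation minimisation. *FSTTCS*, 2021.
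- G. Kumar, Y. Pote and J. Scarlett. A distribution testing approach to clustering distributions. arXiv:2512.08376, 2025.
- K. G. Larsen and A. Skou. Bisimulation through probabilistic testing. *Inf. Comput.*, 1991.
- N. Linial, E. London and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 1995.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- Z. Tao, W. Xu and X. You. A generalized bisimulation metric of state similarity between Markov decision processes. arXiv:2509.18714, 2025.
- G. Valiant and P. Valiant. Estimating the unseen: An $n/\log n$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.
- Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
- A. Zhang, R. McAllister, R. Calandra, Y. Gal and S. Levine. Learning invariant representations for reinforcement learning without reconstruction. *ICLR*, 2021.

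## A Extra technical results

**Proof of Lemma 5.** Put $\beta=\min\{1,m/M\}$, $\Delta_i=p_i-q_i$ and
$$\Gamma=\sum_i\frac{\Delta_i^2}{q_i+\beta p_i+1/M}\ \ge\ D_M(p,q).$$

We first show that close distributions have $\Gamma\le4\theta$. If $\beta=1$, this follows from (D1). Otherwise, a coordinate with $p_i\le3q_i$ contributes at most $2|\Delta_i|$. A coordinate with $p_i>3q_i$ contributes at most $\Delta_i/\beta\le2(p_i-2q_i)/\beta$. So $\Gamma\le2\theta+2\tau M/m\le4\theta$.

Form empirical distributions $\hat q$ and $\hat p$ from $O(M\log(k/\delta))$ and $O(m\log(k/\delta))$ samples respectively. By Bernstein's inequality, with probability at least $1-\delta/2$, all $i$ satisfy
$$|\hat q_i-q_i|\le\frac{q_i}2+\frac1{4M},\qquad|\hat p_i-p_i|\le\frac{p_i}2+\frac1{4m}.$$
Condition on this event. Since $\beta/m\le1/M$, the weight $v_i=\hat q_i+\beta\hat p_i+1/M$ is within a factor 2 of $q_i+\beta p_i+1/M$. Thus $S=\sum_i\Delta_i^2/v_i$ is at most $8\theta$ in the close case, and exceeds $C_0\theta/2$ in the far case.

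Draw fresh counts $X_i\sim\mathrm{Poi}(mp_i)$ and $Y_i\sim\mathrm{Poi}(mq_i)$, and let
$$Z=\sum_i\frac{(X_i-Y_i)^2-X_i-Y_i}{m^2v_i}.$$
The Poisson moments give $\mathbb EZ=S$ and
$$\operatorname{Var}Z=\sum_i\left(\frac{4\Delta_i^2(p_i+q_i)}{mv_i^2}+\frac{2(p_i+q_i)^2}{m^2v_i^2}\right)\le4Sy+2y^2,\qquad y^2=\sum_i\frac{(p_i+q_i)^2}{m^2v_i^2}.$$
We have $(p_i+q_i)^2\le8q_i^2+2\Delta_i^2$, $q_i/v_i\le2$ and $1/v_i\le M$. Hence
$$y^2\le\frac{M(16+2S)}{m^2}\le\theta^2(16+2S).$$

Let $S'=\max\{S,C_0\theta/2\}$. As $\theta\le1$, we get $y\le4\theta+\sqrt{2\theta S}\le(8/C_0+2/\sqrt{C_0})S'$. For $C_0$ large, $\operatorname{Var}Z\le S'^2/64$, so $|Z-S|\le S'/4$ with probability at least $3/4$.

On that event, the close case gives $Z\le8\theta+C_0\theta/8<C_0\theta/4$, and the far case gives $Z>3C_0\theta/8$. The test accepts when the median of $O(\log(1/\delta))$ independent copies of $Z$ is at most $C_0\theta/4$. ∎

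**Proof of Lemma 11.** Let $L=\lceil\log n\rceil$ and $B=1+16hL^2$. By Markov's inequality for polynomials, a polynomial $f$ of degree at most $L$ satisfies $\max|f'|\le\frac12\max|f|$ on $[0,4L^2]$. Consequently $|f(0)|\le2\max_{[1,4L^2]}|f|$. After an affine change of variable, every such polynomial satisfies
$$|f(1)|\le2\max_{[1+4h,\,B]}|f|.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\xi=\xi_+-\xi_-$ on $[1+4h,B]$, of total variation norm at most 2, with $\int f\,d\xi=f(1)$ for all these polynomials. Taking $f=1$ shows that $\xi_+$ has mass $z\in[1,3/2]$ and $\xi_-$ has mass $z-1$. So the probability measures
$$\mu_0=(\delta_1+\xi_-)/z,\qquad\mu_1=\xi_+/z$$
have the same moments up to order $L$.

For $e\in\{0,1\}$, let $U_e$ have law $v^{-1}\mu_e(dv)$ on $[1,B]$, with its remaining mass at 0. Both variables have mean 1, and their moments agree up to order $L$. Moreover,
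$$\Pr[U_0=1]\ge\frac23,\qquad\Pr[U_1\ne0]\le\frac1{4h}.$$
Define $\Pi_e$ by drawing independent copies $W_1,\dots,W_N$ of $U_e$ and normalising them to a distribution $p$, taken to be uniform if they all vanish.

Since $N=\Theta(n/h)$ and $h\le n^{1/4}$, we have $N/B^2\ge n^{\Omega(1)}$. By Hoeffding's inequality, the following hold with probability $1-o(1/n)$:

- under either prior, $0.9N\le\sum_iW_i\le1.1N$;
- under $\Pi_0$, at least $0.6N$ of the weights equal 1;
- under $\Pi_1$, at most $N/(2h)$ of the weights are nonzero.

Under $\Pi_0$ this gives $\sum_i\min\{p_i,1/N\}\ge0.6/1.1>1/2$, which proves part 1. Part 2 follows from the bound on the support.

For part 3, draw $\mathrm{Poi}(\sum_iW_i/B)$ samples from $p$. The counts are independent across points, each with the mixed Poisson law $\mathrm{Poi}(U_e/B)$. Expand the Poisson probabilities as power series in $U_e/B\in[0,1]$. The terms of degree at most $L$ have equal expectations under the two priors, so the two laws of one count are at $\ell_1$ distance at most
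$$\sum_{t>L}\sum_{j=0}^t\frac1{j!\,(t-j)!}=\sum_{t>L}\frac{2^t}{t!}=o(n^{-2}).$$
The laws of the count vectors therefore differ by $o(1/n)$. The same holds for the sample sequences, which are uniformly random orderings of the counts. With probability $1-o(1/n)$, the sequence has length at least $m=\lfloor N/(2B)\rfloor$. Keeping its first $m$ terms proves part 3. ∎
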